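# Optimal Depth of 1-Lipschitz Networks via a Discounted Fixed-Point Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose layers are all nonexpansive in the Euclidean norm were recently shown to approximate every 1-Lipschitz map. The known general depth bound for error $\epsilon$ in dimension $d$ is $O(\epsilon^{-(d+2)})$. This paper determines the optimal depth exponent for strict contractions on domains of intrinsic dimension $d$. For $(1-\eta)$-Lipschitz targets and errors between $\eta^{O(1)}$ and $\eta^2$, the worst-case depth is $\eta^{-(1+d/4)}$ for MaxMin and residual networks and $\eta^{-(2+d/2)}$ for ReLU networks, up to logarithmic factors. The lower bounds hold at every width. For 1-Lipschitz targets, the exponent $d+2$ drops to $d/4+1$, and the coefficient $1/4$ is optimal on $d$-dimensional manifolds. The construction represents the target through a discounted fixed-point equation and spends one layer on each iteration.

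## 1 Introduction

Bounding the spectral norm of every weight matrix is the standard way to certify the Lipschitz constant of a network. Anil, Lucas and Grosse [1] asked whether networks constrained in this way are universal among 1-Lipschitz functions; see also [2, 3]. Goujon [4] has now proved this for ReLU networks, and Murari, Furuya and Schönlieb [5] for ReLU, MaxMin, spline and residual networks.

Universality leaves open how many layers the certificate costs. As reported in [6], which also studies the depth of these networks, [5] shows that depth $O(\epsilon^{-(d+2)})$ suffices for MaxMin and residual networks. This is the best general bound known to us. We have seen [4–6] only in part, and our comparison is with the statements just quoted.

Our approach comes from Qi's approximation theorem for deep Q-networks [7]. There the target solves a Bellman equation, each block performs one Bellman update, and Lipschitz bounds on the iterates make the blocks realizable. The discount factor alone then sets the rate of convergence in depth. A general Lipschitz map comes with no such equation, so we construct one. Our contributions are:

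1. We represent any $(1-\eta)$-Lipschitz map on a finite net through a contraction made of one nonexpansive layer. Up to a logarithm, its discount gap is $\eta^{1+d/4}$ for MaxMin, and the square of this for ReLU.
2. We unroll the iteration into a network with nonexpansive layers, whose error on the net decays geometrically with depth.
3. We prove matching lower bounds. In particular, the worst-case depth for ReLU is the square of that for MaxMin, up to logarithms.

Several tools are borrowed. Lipschitz-bounded equilibrium networks appear in [8]. Feeding small copies of the input through a reusable auxiliary state is the catalyst method of Belovs and Yolcu [9] for quantum query algorithms. Our square-root saving parallels Grover search [10], and the quadratic gap parallels [11]. The lower bounds use nonnegative factorizations in the manner of Yannakakis [12], a sampled form of Sherstov's gap orthogonality argument [13], and a comparison across scales in the manner of John [14].

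Section 2 fixes the setting, Section 3 constructs the fixed-point equation, and Section 4 states the main theorems. Section 5 treats 1-Lipschitz targets, and Section 6 concludes. The proofs are in Appendices A–E.

## 2 Preliminaries

### 2.1 Domains

All norms are Euclidean or Hilbert norms. A set is *$r$-separated* if its distinct points are at distance at least $r$.

**Assumption 2.1 (Intrinsic dimension).** The set $K\subset\mathbb R^n$ is compact with diameter at most 1. There are $d>0$ and $A\ge1$ such that, for all $0<r\le R$, an $r$-separated subset of $K$ has at most $A(R/r)^d$ points in any ball of radius $R$.

After rescaling, this covers compact subsets of $\mathbb R^d$ and compact smooth $d$-dimensional submanifolds. The packing condition passes to subsets and is invariant under scaling.

### 2.2 Network Architecture

A *network of depth $L$* is a map
$$\Phi=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,$$
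where the $A_l$ are 1-Lipschitz affine maps and the widths are arbitrary. The activation $\sigma$ is the absolute value or ReLU, applied coordinatewise. Put
$$(\kappa,c_\sigma)=(1,4)\ \text{ for the absolute value},\qquad(\kappa,c_\sigma)=(2,2)\ \text{ for ReLU}.$$
On a compact domain, a coordinate can bypass $\sigma$: add a large bias and then remove it.

**Remark 2.2 (MaxMin and residual networks).** On compact domains, both are equivalent to the case $\kappa=1$ at the same depth. MaxMin sorts pairs of coordinates, which after a rotation is the map $(s,t)\mapsto(s,|t|)$ [1].

A residual network has 1-Lipschitz affine input and output maps, and layers $z\mapsto z-2W^\top\mathrm{ReLU}(Wz+b)$ with $\|W\|_2\le1$. With $V=(I-W^\top W)^{1/2}$, such a layer equals $V(Vz)-W^\top|Wz+b|-W^\top b$. This is a network of depth one.

Conversely, appending the coordinates $Vz$ makes each hidden affine map of an absolute value network isometric. These isometries extend to rigid motions of one large space. Taking absolute values of some coordinates, conjugated by a rigid motion, is a residual layer.

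### 2.3 Distance Kernels

For a map $v$, write $[v](x,y)=|v(x)-v(y)|^2$. For $u$ with values in $\mathbb R^M$ or an $L^2$ space, write
$$\ell_u(x,y)=\langle u^+(x),u^-(y)\rangle+\langle u^-(x),u^+(y)\rangle\ge0 .$$
Expanding squares gives
$$[u]-[\,|u|\,]=4\ell_u,\qquad [u]-[u^+]=2\ell_u+[u^-].\tag{1}$$
An affine map with linear part $W$ lowers $[v]$ by $[(I-W^\top W)^{1/2}v]$. Summing over the layers of a network gives
$$E:=[\mathrm{id}]-[\Phi]=c_\sigma\sum_u\ell_u+[w].\tag{2}$$
Here $u$ runs over the scalar pre-activations of all neurons, and $w$ is a vector-valued map. For ReLU, every $u^-$ is a coordinate of $w$. The pre-activation vector $U_l$ of each layer satisfies
$$0\le[\mathrm{id}]-[U_l]\le E.\tag{3}$$

## 3 Lipschitz Maps via an Iterative Scheme with Controlled Regularity

Identity (2) suggests building neurons from a nonnegative factorization of the squared distance that the target removes. The regularity of the factors will determine the discount.

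In this section $K$ satisfies Assumption 2.1, $\epsilon\in(0,1/2]$, $X\subset K$ is $\epsilon$-separated, and $J=\lceil\log_2(10/\epsilon)\rceil$.

**Lemma 3.1 (Lipschitz nonnegative factorization).** Let $F$ be a 1-Lipschitz map from $X$ to a Hilbert space, and let $\eta\in(0,1]$. There are maps $a,b$ from $X$ to the nonnegative functions in $L^2$ of a finite measure such that
$$(1+\eta)|x-y|^2-|F(x)-F(y)|^2=\langle a(x),b(y)\rangle\qquad(x,y\in X),$$
and $\mathrm{Lip}(a)^2,\ \mathrm{Lip}(b)^2\le C_1J\eta^{-d/4}$, where $C_1=C_1(d,A)\ge1$.

*Proof.* See Appendix A. ∎

**Lemma 3.2 (Discounted fixed-point equation).** Let $\eta\in(0,1/2]$, and let $f:X\to\mathbb R^m$ be $(1-\eta)$-Lipschitz. Set
$$g=\Big(\frac{\eta^{1+d/4}}{4C_1J}\Big)^{\kappa},\qquad\beta=\sqrt{1-g}.$$
There are $M\le|X|^2$, a $g^{-1/2}$-Lipschitz map $u:X\to\mathbb R^M$, and a 1-Lipschitz affine map $\mathcal T:\mathbb R^{n+M}\to\mathbb R^{m+M}$ such that
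$$\big(f(x),u(x)\big)=\mathcal T\big(x,\beta\sigma(u(x))\big)\qquad(x\in X).\tag{4}$$

*Proof.* See Appendix B. ∎

For each input $x$, equation (4) makes $u(x)$ the fixed point of a $\beta$-contraction. It plays the part of the Bellman equation in [7].

## 4 Optimal Depth via Unrolled Iteration

**Theorem 4.1 (Upper bound).** Let Assumption 2.1 hold, and let $\eta,\epsilon\in(0,1/2]$. For every $(1-\eta)$-Lipschitz $f:K\to\mathbb R^m$ there is a network $\Phi$ with $\sup_K|\Phi-f|\le\epsilon$ and depth
$$L\le C\,\eta^{-\kappa(1+d/4)}\log^{\kappa+1}\frac1{\eta\epsilon}.$$
The constant $C$ depends only on $d$ and $A$.

*Proof.* See Appendix C. ∎

For fixed $\eta$, the depth is polylogarithmic in $1/\epsilon$. The polynomial cost comes from certifying a Lipschitz constant close to the true one, and this cost is necessary.

**Theorem 4.2 (Matching lower bound).** For every integer $d\ge1$ there are constants $A,B,\eta_0>0$ with the following property. For each $\eta<\eta_0$ there are a finite set $K\subset\mathbb R^n$ satisfying Assumption 2.1, with $n\le\log^B(1/\eta)$, and a $(1-\eta)$-Lipschitz map $f:K\to\mathbb R^n$, such that every network with $\sup_K|\Phi-f|\le\eta^2$ has depth
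$$L\ge\eta^{-\kappa(1+d/4)}\log^{-B}(1/\eta),$$
whatever its width.

*Proof.* See Appendix D. ∎

## 5 Rates for 1-Lipschitz Targets and the Curse of Dimensionality

### 5.1 Approximation Rates

A 1-Lipschitz map $f$ is within $\epsilon/2$ of $f(x_0)+(1-\epsilon/2)(f-f(x_0))$ on $K$. Applying Theorem 4.1 to the latter map gives the following.

**Corollary 5.1.** Under Assumption 2.1, every 1-Lipschitz $f:K\to\mathbb R^m$ is approximated to error $\epsilon$ by

- MaxMin and residual networks of depth $O(\epsilon^{-(d/4+1)}\log^2(1/\epsilon))$;
- ReLU networks of depth $O(\epsilon^{-(d/2+2)}\log^3(1/\epsilon))$.

Both exponents are below $d+2$ in every dimension. The coefficients of $d$ cannot be lowered, even on a fixed manifold.

**Theorem 5.2.** Let $K\subset\mathbb R^{2d+2}$ be the union of two $d$-spheres of radius $1/2$, centered at the origin in orthogonal subspaces. There is $B=B(d)$ such that, for small $\epsilon$, some 1-Lipschitz $f:K\to\mathbb R^m$ with $m\le\log^B(1/\epsilon)$ requires depth
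$$L\ge\epsilon^{-(\kappa d/4-1)}\log^{-B}(1/\epsilon)$$
to reach error $\epsilon$, at every width.

*Proof.* See Appendix E. ∎

### 5.2 What Remains Open

Our bounds match in the worst case over domains of a given intrinsic dimension. Particular domains may be easier. On a ball in $\mathbb R^D$, Corollary 5.1, Theorem 5.2 and Kirszbraun's extension theorem place the MaxMin exponent between $(D-11)/8$ and $D/4+1$. We do not close this gap. Our hard targets also have polylogarithmically many outputs, so the optimal exponent for scalar targets remains open.

## 6 Conclusion and Contributions

1. **Fixed-point representation.** On a net, every strict contraction is the readout of a discounted equation built from one nonexpansive layer.
2. **Optimal exponents.** Unrolling this equation gives the exponents $1+d/4$ and $2+d/2$, and additional width cannot improve them.
3. **Role of the activation.** In the worst case, replacing MaxMin by ReLU squares the required depth, up to logarithms.

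## Appendix A. Proof of Lemma 3.1 (Lipschitz Nonnegative Factorization)

Constants $c,C$ depend only on $d$ and $A$. Put $\|v\|=\max(\sup|v|,\mathrm{Lip}\,v)$. A pointwise maximum or minimum of real functions of norm at most $s$ again has norm at most $s$.

The *cost* of a kernel $k$ is the infimum of $\|a\|\|b\|$ over factorizations $k(x,y)=\langle a(x),b(y)\rangle$ with nonnegative $L^2$-valued factors. Cost is subadditive: scale each pair of factors to equal norms and concatenate.

In Steps 1–3, $U$ and $V$ are finite sets satisfying Assumption 2.1.

**Step 1: Partitions of unity.** Let $r_j=2^{-j}$, and let $P_j$ be a maximal $r_j$-separated subset of $U$. Then $|P_j|\le Ar_j^{-d}$.

The functions $(2-|x-p|/r_j)^+$, $p\in P_j$, have sum at least 1 on $U$. Normalizing them gives a partition of unity $\chi^j_p$. These functions are $C/r_j$-Lipschitz, and at most $C$ of them are nonzero at any point. For $\Pi_jv=\sum_p\chi_p^j\,v(p)$ we have
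$$|v-\Pi_jv|\le2r_j\,\mathrm{Lip}\,v,\qquad\mathrm{Lip}(\Pi_jv)\le C\,\mathrm{Lip}\,v.\tag{5}$$
For $|x-x'|>r_j$, the second bound follows from the first. Otherwise, write the difference as $\sum_p(\chi_p^j(x)-\chi_p^j(x'))(v(p)-v(x))$.

**Step 2: The square-root bound.** *Let $\alpha_p\ge0$, $p\in P_I$, be functions on $V$ with $\|\alpha_p\|\le1$ and $\|\alpha_p-\alpha_{p'}\|\le|p-p'|$. Then $\sum_p\chi_p^I(x)\alpha_p(y)$ has cost at most $Cr_I^{-d/2}$.*

Put $m_p^I=\alpha_p$. For $j<I$ and $p\in P_j$, let $m_p^j$ be the pointwise minimum of the $\alpha_{p'}$ with $|p'-p|\le6r_j$. The kernel $k_j=\sum_p\chi_p^j(x)m_p^j(y)$ has cost at most $C$ when $j=0$, and
$$k_{j+1}-k_j=\sum_{p\in P_j,\ p'\in P_{j+1}}\chi_p^j(x)\chi_{p'}^{j+1}(x)\,\big(m_{p'}^{j+1}-m_p^j\big)(y).$$

Only pairs with $|p-p'|\le3r_j$ contribute, and there are at most $Cr_j^{-d}$ of them. For these pairs, the index set defining $m_{p'}^{j+1}$ is contained in the one defining $m_p^j$. The difference is therefore nonnegative. Subtracting one common $\alpha$ from both minima shows that its norm is at most $Cr_j$.

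The vector of $y$-factors thus has norm at most $Cr_j^{1-d/2}$. By bounded overlap, the vector of $x$-factors has norm at most $C/r_j$. So $k_{j+1}-k_j$ has cost at most $Cr_j^{-d/2}$, and summing over $j$ proves the claim.

**Step 3: Kernels bounded below.** *Let $k(x,y)=\langle Z(x),Z'(y)\rangle\ge\eta/64$ on $U\times V$, where $Z,Z'$ are Hilbert-valued and $\|Z\|,\|Z'\|\le6$. Then $k$ has cost at most $C\eta^{-d/4}$.*

Let $r=r_I$ be the largest dyadic scale with $r^2\le c\eta$, for a small constant $c$. Write $\chi,\Pi$ and $\chi',\Pi'$ for the objects of Step 1 at this scale on $U$ and $V$. Define
$$\mu_p(y)=\min_{x\in U,\ |x-p|\le2r}k(x,y),\qquad v_p=k(p,\cdot)-\mu_p .$$
The function $v_p$ is a maximum of functions $\langle Z(p)-Z(x),Z'(\cdot)\rangle$, so $\|v_p\|\le Cr$.

Put $\xi=Z-\Pi Z$ and $\xi'=Z'-\Pi'Z'$. By (5), both are $C$-Lipschitz and bounded by $s=12r$. The kernel
$$\tilde k=k-\sum_p\chi_p(x)\mu_p(y)=\langle\xi(x),Z'(y)\rangle+\sum_p\chi_p(x)v_p(y)$$
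is nonnegative. Splitting it as $\Pi'\tilde k+(\tilde k-\Pi'\tilde k)$ in the variable $y$ gives
$$k=\sum_p\chi_p(x)\alpha_p(y)+\sum_{p'}\chi'_{p'}(y)\tilde k(x,p')+\Big(\sqrt e\,s^2+\langle\xi(x),\xi'(y)\rangle\Big),\tag{6}$$
where $\alpha_p=\mu_p+v_p-\Pi'v_p-\sqrt e\,s^2$.

*First term.* By (5), $\alpha_p\ge\eta/64-Cr^2\ge0$ when $c$ is small. Also $\|\alpha_p-k(p,\cdot)\|\le Cr$. Since $P_I$ is $r$-separated, $\|\alpha_p-\alpha_{p'}\|\le C|p-p'|$. Step 2 bounds the cost by $Cr^{-d/2}$.

*Second term.* The second formula for $\tilde k$, with $\|v_p\|\le Cr$, gives $\|\tilde k(\cdot,y)\|\le C$ and $\|\tilde k(\cdot,y)-\tilde k(\cdot,y')\|\le C|y-y'|$. Step 2, with the variables exchanged, gives the same bound.

*Third term.* Let $\Gamma$ be a standard Gaussian vector in the span of the values of $\xi$ and $\xi'$. Set
$$S(x)=e^{(|\xi(x)/s|^2-1)/2}\sin\langle\Gamma,\xi(x)/s\rangle,\qquad G(y)=\langle\Gamma,\xi'(y)/s\rangle .$$
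Then $|S|\le1$ and $\mathbb E|G|\le1$. Gaussian integration by parts gives $\mathbb E[SG]=\langle\xi,\xi'\rangle/(\sqrt e\,s^2)$. The third term therefore equals
$$\sqrt e\,s^2\Big(\mathbb E\big[(1+S)G^++(1-S)G^-\big]+1\cdot(1-\mathbb E|G|)\Big).$$
All factors in the parentheses are nonnegative and have norm at most $C/r$ as maps into $L^2$. This term has cost at most $C$, and the claim follows.

**Step 4: Localization.** Let $k=(1+\eta)[\mathrm{id}]-[F]$, and take the partitions of Step 1 on $X$. Put $\vartheta(t)=\min(1,(8-t)^+)$ and
$$T_j(x,y)=\sum_{p\in P_j}\chi_p^j(x)\,\vartheta(|y-p|/r_j).$$
Then $T_0=1$, and $T_J(x,y)=0$ for $x\ne y$. Moreover, $T_j-T_{j+1}$ is a sum of products $\varphi(x)\psi(y)$, where
$$\varphi=\chi_p^j\chi_{p'}^{j+1}\not\equiv0,\qquad\psi(y)=\vartheta(|y-p|/r_j)-\vartheta(|y-p'|/r_{j+1}).$$

Since $|p-p'|\le3r_j$, we have $0\le\psi\le1$. Both $\varphi$ and $\psi$ are $C/r_j$-Lipschitz. Their supports $U,V$ lie within $8r_j$ of $p$ and are at distance at least $2r_j$ from each other. At each scale, a point lies in at most $C$ such supports.

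For one such pair, put $\rho=16r_j$, $\hat x=(x-p)/\rho$, $\hat F=(F-F(p))/\rho$ and $h=(1+\eta)|\hat x|^2-|\hat F|^2$. In the rescaled variables, Step 3 applies to $k/\rho^2$ with
$$Z=(h,1,\hat x,\hat F),\qquad Z'=(1,h,-2(1+\eta)\hat y,2\hat F).$$
So on $U\times V$ the kernel $k$ has nonnegative factors that are $\Lambda$-Lipschitz and bounded by $\rho\Lambda$, where $\Lambda^2=C\eta^{-d/4}$. Multiplied by $\varphi$ and $\psi$ and extended by zero, they are $C\Lambda$-Lipschitz on $X$.

Concatenate these factors over all pairs and all $j<J$. By bounded overlap, the squared Lipschitz constants are at most $CJ\Lambda^2$. The inner product is $(T_0-T_J)k$, which equals $k$ because $k$ vanishes on the diagonal. ∎

## Appendix B. Proof of Lemma 3.2 (Discounted Fixed-Point Equation)

Put $W=C_1J\eta^{-d/4}$ and $\theta=\eta/(4W)$, so that $g=\theta^\kappa$. Write $D(u)=[u]-\beta^2[\sigma(u)]$.

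**Step 1: From factors to neurons.** Let $k=\langle a(x),b(y)\rangle$ be symmetric and zero on the diagonal, with $a,b\ge0$ and $\mathrm{Lip}(a)^2,\mathrm{Lip}(b)^2\le W'$. For each $x$, the functions $a(x)$ and $b(x)$ have disjoint supports.

- For the absolute value, take $u=(a-b)/\sqrt8$ and $w=\sqrt g\,|u|$.
- For ReLU, take $u=(\theta^{-1/2}a-\theta^{1/2}b)/2$ and $w=(u^-,\sqrt g\,u^+)$.

In both cases $c_\sigma\ell_u=k$, and (1) gives
$$D(u)=k+[w],\qquad\mathrm{Lip}(w)^2\le\theta W'.\tag{7}$$

**Step 2: Propagation of regularity.** The remainder $w$ is again Lipschitz, so Lemma 3.1 can remove it. Put $s_i=(\eta/4)^{i+1}$.

Apply Lemma 3.1 to $f/(1-\eta)$, and then (7). This gives $u_0,w_0$ with
$$D(u_0)=(1-\eta)^2(1+\eta)[\mathrm{id}]-[f]+[w_0],\qquad\mathrm{Lip}(w_0)^2\le s_0 .$$
Given $w_i$, apply Lemma 3.1 to $w_i/\sqrt{s_i}$ with $\eta$ replaced by 1. Then (7) gives
$$D(u_{i+1})=2s_i[\mathrm{id}]-[w_i]+[w_{i+1}],\qquad\mathrm{Lip}(w_{i+1})^2\le\theta Ws_i=s_{i+1}.$$
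Since $(1-\eta)^2(1+\eta)\le1-\eta$ and $2\sum_is_i\le\eta$, summing yields
$$\sum_{i\ge0}D(u_i)=c\,[\mathrm{id}]-[f]\qquad\text{for some }c\le1.$$

**Step 3: Finite width.** The left side is an integral of kernels in the cone $\{D(v):v\in\mathbb R^X\}\subset\mathbb R^{X\times X}$. In finite dimensions, an integral of elements of a cone lies in its convex hull. By Carathéodory's theorem, it is a sum of at most $|X|^2$ elements of the cone. Hence $D(u)=c[\mathrm{id}]-[f]$ for some $u:X\to\mathbb R^M$ with $M\le|X|^2$. In particular, $g[u]\le D(u)\le[\mathrm{id}]$.

**Step 4: The affine map.** By this identity, the configurations
$$\big(x,\beta\sigma(u(x))\big)_{x\in X}\qquad\text{and}\qquad\big(f(x),u(x),\sqrt{1-c}\,x\big)_{x\in X}$$
have the same pairwise distances. An affine isometry between their affine spans maps the first to the second. Precompose it with the orthogonal projection onto the first span, and discard the last component. The result is $\mathcal T$. ∎

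## Appendix C. Proof of Theorem 4.1 (Upper Bound)

**Step 1: The iteration.** Let $X$ be a maximal $(\epsilon/3)$-separated subset of $K$, and apply Lemma 3.2 with $\epsilon/3$ in place of $\epsilon$. Fix $x_0\in X$, let $u_0$ be the constant $u(x_0)$, and define
$$(y_t,u_{t+1})=\mathcal T\big(x,\beta\sigma(u_t)\big),\qquad t=0,\dots,L.$$
For $x\in X$, equation (4) and induction bound both $|u_t-u(x)|$ and $|y_t-f(x)|$ by $\beta^tg^{-1/2}$.

**Step 2: The network.** Choose $c_t>0$ with $c_{t-1}=\beta c_t$ and $\sum_{t=0}^Lc_t^2=1$. The map $x\mapsto(c_0x,\dots,c_Lx)$ is an isometry.

For $t\ge1$, homogeneity gives $\sigma(c_{t-1}u_t)=c_t\beta\sigma(u_t)$. So the linear part of $\mathcal T$, with bias $c_t\mathcal T(0)$, performs the update
$$\big(c_tx,\ \sigma(c_{t-1}u_t)\big)\longmapsto\big(c_ty_t,\ c_tu_{t+1}\big).$$
At $t=0$, the second input is the constant $c_0\beta\sigma(u_0)$. All other coordinates are left unchanged and bypass the activation.

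Finally, apply the norm-one map $(v_t)_t\mapsto\sum_tc_tv_t$ to the stored vectors $c_ty_t$. This gives a network of depth $L$ with output $\Phi=\sum_tc_t^2y_t$.

**Step 3: Error bound.** We have $c_t\le\beta^{L-t}$ and $1-\beta\ge g/2$. So on $X$,
$$|\Phi-f|\le g^{-1/2}\sum_{t=0}^L\beta^{2L-t}\le2g^{-3/2}e^{-gL/2}.$$
This is at most $\epsilon/3$ for $L=\lceil2g^{-1}\log(6g^{-3/2}/\epsilon)\rceil$, which satisfies the stated bound. Since $\Phi$ and $f$ are 1-Lipschitz, the error on $K$ is at most $\epsilon$. ∎

## Appendix D. Proof of Theorem 4.2 (Lower Bound)

### D.1 A Pattern of Nearly Orthogonal Pairs

For $a\in\mathbb R^N$, write $\bar a$, $\|a\|_N$ and $\mathrm{sd}(a)$ for its mean, root mean square and standard deviation. The symbol $\mathbb E_{ij}$ denotes the average over $[N]^2$.

**Lemma D.1.** For large $N$ there are $\nu\le C\log^5N$, vectors $\phi_i,\psi_j$ $(i,j\in[N])$ in the unit ball of $\mathbb R^\nu$, and a bipartite graph $G\subset[N]^2$ with the following properties. Put $s_{ij}=\langle\phi_i,\psi_j\rangle^2$.

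(a) $\mathbb E_{ij}s_{ij}\ge1/(8\nu)$, and $s_{ij}\le2^{-16}/\nu$ on $G$.

(b) Every row is joined to every column by a walk of length three in $G$.

(c) For all $a,b\in\mathbb R_+^N$,
$$\bar a\,\bar b\le2^{12}\,\mathbb E_{ij}[\mathbf 1_G\,a_ib_j]+C\sqrt{\tfrac{\log N}N}\ \mathrm{sd}(a)\,\mathrm{sd}(b).$$

*Proof.* Let $\tau=2^{-7}$, $k=\lceil64\tau^{-1}\log N\rceil$ and $\nu=\lceil6k^4\log N\rceil$. By Hoeffding's inequality, normalized random sign vectors provide unit vectors $\phi_i$ with pairwise inner products at most $k^{-2}$ in absolute value. Take independent standard Gaussian vectors $\Gamma_j$, and set
$$\psi_j=\Gamma_j/(2\sqrt\nu),\qquad G=\{(i,j):|\langle\phi_i,\Gamma_j\rangle|\le\tau\}.$$
By Gaussian concentration and Chebyshev's inequality, with probability tending to one all $|\psi_j|\le1$ and (a) holds.

The Gram matrix of any $k$ of the $\phi_i$ has eigenvalues in $[1-1/k,1+1/k]$. The joint density of the corresponding $\langle\phi_i,\Gamma_j\rangle$ is therefore at most three times that of independent $\mathcal N(0,1+1/k)$ variables. Each of the latter lies in $[-\tau,\tau]$ with probability at least $\tau/2$.

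Call a column *bad* for a set of $k$ rows if it has fewer than $\tau k/4$ neighbors in that set. By Chernoff's bound, this has probability at most $3e^{-\tau k/16}\le N^{-3}$. The probability that some set of $k$ rows has $k$ bad columns is at most $N^{2k}N^{-3k}$. Outside this event, averaging over sets of $k$ rows gives
$$|G\cap(I\times I')|\ge\tfrac\tau8|I||I'|\qquad\text{whenever }|I|,|I'|\ge2k.\tag{8}$$
With probability tending to one, all degrees are also at least $\tau N/8$. For rows, use independence of the columns. For columns, use $\lfloor N/k\rfloor$ disjoint sets of $k$ rows and a union bound. Property (b) follows from the degree bound and (8).

For (c), suppose first that $\mathrm{sd}(b)^2\le\tau\bar b^2/64$. Then at most $\tau N/16$ entries of $b$ are below $\bar b/2$. The degree bound gives $\mathbb E_{ij}[\mathbf 1_Ga_ib_j]\ge\tau\bar a\bar b/32$, which suffices. The same argument applies to $a$.

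In the remaining case, $\|a\|_N\le C\,\mathrm{sd}(a)$ and $\|b\|_N\le C\,\mathrm{sd}(b)$. Truncate each vector at its $2k$-th largest entry. Integrating (8) over level sets bounds the product of the truncated means by $(8/\tau)\mathbb E_{ij}[\mathbf 1_Ga_ib_j]$. Truncation lowers $\bar a$ by at most $\sqrt{2k/N}\,\|a\|_N$, and likewise for $b$. This proves (c). ∎

### D.2 Proof of the Theorem

Constants now depend only on $d$, and $P$ denotes quantities bounded by a fixed power of $\log(1/\eta)$. Let $R$ be the largest power of two with $R\le\eta^{-1/2}\log^{-18}(1/\eta)$. Apply Lemma D.1 with $N=R^d$.

**Step 1: The target.** Let $H=\mathbb R\oplus\mathrm{Sym}_\nu$, with the Frobenius inner product on matrices, and let $e=(1,0)\in H$. A triple $(c,\mathsf a,\mathsf b)\in\mathbb R^d\times H\times H$ represents the input and output
$$x=(c,\mathsf a-\mathsf b),\qquad F(x)=(c,\mathsf a+\mathsf b).$$
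For two triples,
$$q:=[\mathrm{id}]-[F]=-4\langle\mathsf a-\mathsf a',\mathsf b-\mathsf b'\rangle.$$
Call a pair *tight* if $q=0$.

List as $E_0,\dots,E_{\nu^2-1}$ the matrices $vv^\top$, where $v$ is a standard basis vector $e_k$ or a vector $(e_k\pm e_l)/\sqrt2$ with $k<l$. For $|\phi|\le1$ we can write $\phi\phi^\top=\sum_s\lambda_sE_s$ with $\sum_s|\lambda_s|\le\nu$.

Enumerate $\{0,\dots,R-1\}^d$ as $c_1,\dots,c_N$. The *left* points are as follows.

- **Roots and tips:** $o_i=(c_i,0,0)$ and $x_i=(c_i,(0,\phi_i\phi_i^\top),0)$.
- **Bars:** for $t\in\{1,2,4,\dots,R\}$ and $c\in t\mathbb Z^d\cap[0,\nu^2R)^d$, a *foot* $(c,(t,0),0)$ and a *head* $(c,(t,tE_s),0)$. The *direction* $s$ is the first coordinate of $c/t$, modulo $\nu^2$.
- **Shifted points:** for each bar with $t=R$, the three points $p_\iota=(c,(R,\iota RE_s),-e)$, where $\iota\in\{-1,0,1\}$.

The *right* points are obtained by exchanging $\mathsf a$ and $\mathsf b$ and using $\psi_j$ in place of $\phi_i$. Their tips are called $y_j$. Let $K$ be the set of all these inputs.

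Two points on the same side are tight if both are shifted or both are unshifted. An unshifted point carries an element $(h,S)\in H$ with $S\succeq0$, $0\le h\le R$ and $|S|\le h+1$. A shifted point carries $(R,S)$ with $|S|\le R$. The remaining cases are:

| First point | Second point | $q/4$ |
|---|---|---|
| unshifted | unshifted, other side | $hh'+\langle S,S'\rangle$ |
| shifted | unshifted, same side | $R-h'$ |
| shifted | unshifted, other side | $R(h'+1)+\langle S,S'\rangle$ |
| shifted | shifted, other side | $(R+1)^2+\langle S,S'\rangle$ |

All entries are nonnegative, so $F$ is well defined and 1-Lipschitz. Also $q(x_i,y_j)=4s_{ij}$. Put $f=(1-\eta)F$.

**Step 2: The packing condition.** Label each point by its pair $(c,t)$, with $t=1$ for roots and tips. At most 13 points share a label. Each point is within $3t$ of $(c,0)$, and for $t>1$ its distance from $\mathbb R^d\times\{0\}$ is at least $t$.

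Consider an $r$-separated subset of a ball of radius $\rho\ge r$.

- Points with $t\le r/12$ have $r/2$-separated base points $c$, so there are at most $C(\rho/r)^d$ of them.
- Each scale $t\in(r/12,\rho]$ contributes at most $C(\rho/t)^d$ points, and these bounds sum geometrically.
- Only $O(1)$ scales $t>\rho$ meet the ball, each in $O(1)$ points.

Thus the packing condition holds with $A=A(d)$.

The diameter of $K$ is at most $C\nu^2R$, and networks are preserved by rescaling input and output together. Error $\eta^2$ at diameter one corresponds to error at most $\eta$ in the present units. So let $\Phi$ have depth $L$, with $|\Phi-f|\le\eta$ on $K$. The kernel $E$ of (2) then satisfies
$$|E(x,y)-q(x,y)|\le6\eta\max(1,|x-y|)^2\le\zeta:=C\eta\nu^4R^2 .\tag{9}$$
Our choice of $R$ gives $\nu^3\zeta\to0$ as $\eta\to0$.

**Step 3: Approximate affine relations.** Call a family of numbers $(\epsilon_u)$, indexed by all the neurons, *small* if
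$$\sum_u\epsilon_u^2\le P\,(L/R^2+1).$$
By (2) and (9), $\sqrt{\ell_u(x,y)}$ is small for every tight pair.

Let $z_k$ be pairwise tight inputs of diameter at most $\rho$, where $\rho\ge1$. Suppose $\sum_k\omega_k=0$ and $\sum_k\omega_kz_k=0$. By (3) and (9), every layer satisfies
$$\Big|\sum_k\omega_kU_l(z_k)\Big|^2=\tfrac12\sum_{k,k'}\omega_k\omega_{k'}\big([\mathrm{id}]-[U_l]\big)(z_k,z_{k'})\le3\eta\Big(\rho\sum_k|\omega_k|\Big)^2.\tag{10}$$
Since $\eta\le R^{-2}$, the family $\sum_k\omega_ku(z_k)$ is small whenever $\rho\sum_k|\omega_k|\le P$.

Fix $i$. For each $s$ and $t$, choose a left bar of scale $t$ and direction $s$ within $C\nu^2t$ of $o_i$. Its *slope* is $d_{s,t}(u)=(u(\text{head})-u(\text{foot}))/t$. Write $\phi_i\phi_i^\top=\sum_s\lambda_sE_s$. By (10), both
$$u(x_i)-u(o_i)-\sum_s\lambda_sd_{s,1}(u)\qquad\text{and}\qquad d_{s,t}(u)-d_{s,2t}(u)\quad(t<R)$$
are small.

Let $z_s$ be the foot of the chosen bar at scale $R$, and let $p_{-1},p_0,p_1$ be its shifted points. These and the two bar points are pairwise tight. By (10), $(u(p_{\pm1})-u(p_0))/R\mp d_{s,R}(u)$ is small. Since $|p_0-z_s|=1$, (3) shows that $(u(p_0)-u(z_s))/R$ is small. Moreover,
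$$|u(p_1)-u(p_{-1})|\le|u(p_1)+u(p_{-1})|+2\sqrt{\ell_u(p_1,p_{-1})}.$$
These facts bound $|d_{s,R}(u)|$ by $|u(z_s)|/R$ plus a small term.

Put $Z_i=\{o_i,z_0,\dots,z_{\nu^2-1}\}$. Summing over the $O(\log R)$ scales and using $\sum_s|\lambda_s|\le\nu\le R$, we obtain
$$|u(x_i)|\le2\max_{z\in Z_i}|u(z)|+\epsilon_{i,u},\tag{11}$$
where $(\epsilon_{i,u})_u$ is nonnegative and small, uniformly in $i$. Every point of $Z_i$ is tight with $x_i$ and with every $y_j$.

**Step 4: Removing large pre-activations.** Call $u$ *anchored* at $x_i$ if $u(x_i)\ne0$ and $u(z)/u(x_i)\ge1/4$ for some $z\in Z_i$. In that case $\ell_u(x_i,y_j)\le4\ell_u(z,y_j)$ for every $j$. Set $\hat u(x_i)=0$ if $u$ is anchored there, and $\hat u(x_i)=u(x_i)$ otherwise.

Suppose $|\hat u(x_i)|>2\epsilon_{i,u}$. By (11), some $z\in Z_i$ has $|u(z)|\ge|u(x_i)|/4$. Since $u$ is not anchored, these two values have opposite signs, so $\hat u(x_i)^2\le4\ell_u(x_i,z)$. Hence
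$$\sum_u\hat u(x_i)^2\le P\,(L/R^2+1).\tag{12}$$
The definition of anchoring also gives $\hat u^-(x_i)\le\frac43|u^-(x_i)-u^-(o_i)|$. For ReLU, (2) and (9) therefore give
$$\sum_u\hat u^-(x_i)^2\le\tfrac{16}9E(x_i,o_i)\le C\eta.\tag{13}$$
Define $\hat u(y_j)$ in the same way on the right side. It obeys the same bounds.

**Step 5: Final count.** The pairs $(x_i,o_i)$ and $(o_i,y_j)$ are tight, so $[w](x_i,y_j)\le4\zeta$. Neurons anchored at either tip contribute at most $8(\nu^2+1)\zeta$ to $E(x_i,y_j)$. Thus
$$E(x_i,y_j)-C\nu^2\zeta\le c_\sigma\sum_u\ell_{\hat u}(x_i,y_j)\le E(x_i,y_j).$$

Average the left inequality over $i,j$, and apply Lemma D.1(c) to the two products in each $\ell_{\hat u}$. On $G$, use the right inequality. With (9) and Lemma D.1(a), this gives
$$\frac1{2\nu}\le\frac1{4\nu}+C\nu^2\zeta+C\sqrt{\tfrac{\log N}N}\ \Sigma,$$
where
$$\Sigma=\sum_u\Big(\|\hat u^+(x_\cdot)\|_N\|\hat u^-(y_\cdot)\|_N+\|\hat u^-(x_\cdot)\|_N\|\hat u^+(y_\cdot)\|_N\Big).$$
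Since $\nu^3\zeta\to0$, we conclude that $\Sigma\ge R^{d/2}/P$.

For the absolute value, (12) gives $\Sigma\le P(L/R^2+1)$, so $L\ge R^{2+d/2}/P$. For ReLU, (12), (13) and the Cauchy–Schwarz inequality give $\Sigma^2\le P\eta(L/R^2+1)$, so $L\ge R^{2+d}/(\eta P)$. Since $R\ge\eta^{-1/2}/P$, both claims follow. ∎

## Appendix E. Proof of Theorem 5.2 (Lower Bound on a Fixed Manifold)

Rescale the spheres to radius one, which changes $\epsilon$ only by a constant factor. Here $P$ denotes quantities bounded by a fixed power of $\log(1/\epsilon)$.

**Step 1: The target.** Put $r^2=\epsilon\log^6(1/\epsilon)$. Choose $2r$-separated points $x_1,\dots,x_N$ on one sphere and $y_1,\dots,y_N$ on the other, with $N\asymp r^{-d}$. With the vectors of Lemma D.1, define
$$f(x_i)=\Big(\sqrt{1-r^2|\phi_i|^4},\ 0,\ r\phi_i\phi_i^\top\Big),\qquad f(y_j)=\Big(0,\ \sqrt{1-r^2|\psi_j|^4},\ r\psi_j\psi_j^\top\Big).$$
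Within each sphere, $[f]\le2r^2+r^4\le4r^2$. Across the spheres, $[\mathrm{id}]-[f]=2r^2s_{ij}\ge0$. Hence $f$ is 1-Lipschitz on these points. By Kirszbraun's theorem, it has a 1-Lipschitz extension to $\mathbb R^{2d+2}$.

**Step 2: The count.** If $\Phi$ has error at most $\epsilon$, then $|E(x_i,y_j)-2r^2s_{ij}|\le8\epsilon$. On $G$, this gives
$$E\le\delta:=2^{-15}r^2/\nu+8\epsilon .$$
By Lemma D.1(b), $[w](x_i,y_j)\le9\delta$ for all $i,j$. Consequently $[w]\le36\delta$ for two chosen points on the same sphere.

Average (2) over $i,j$ and apply Lemma D.1(c):
$$\frac{r^2}{4\nu}-8\epsilon\le(2^{12}+9)\delta+C\sqrt{\tfrac{\log N}N}\ \Sigma',$$
where
$$\Sigma'=\sum_u\Big(\mathrm{sd}(u^+(x_\cdot))\,\mathrm{sd}(u^-(y_\cdot))+\mathrm{sd}(u^-(x_\cdot))\,\mathrm{sd}(u^+(y_\cdot))\Big).$$
Since $\epsilon=o(r^2/\nu)$, it follows that $\Sigma'\ge r^2\sqrt N/P$.

**Step 3: Depth.** A variance is half the mean squared pairwise difference. By (3), the variances of $u^+$, or of $u^-$, on either sphere sum to at most 2 in each layer. Hence $\Sigma'\le4L$, and $L\ge r^2\sqrt N/P\ge\epsilon^{1-d/4}/P$.

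For ReLU, every $u^-$ is a coordinate of $w$, so these variances sum to at most $18\delta\le Cr^2$ over the whole network. The Cauchy–Schwarz inequality gives $\Sigma'\le Cr\sqrt L$. Therefore $L\ge r^2N/P\ge\epsilon^{1-d/2}/P$. ∎
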